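# On the Worst-Case Admissibility Index of Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The maximal admissible set (MAS) of a stable, observable, discrete-time linear system is determined by the output constraints at finitely many times $0,\dots,t^*$. Ossareh and Kolmanovsky bounded $t^*$ by expanding a power of the system matrix in lower powers, and asked for expansions better than the Cayley–Hamilton one. This paper determines asymptotically how long the best expansion, and hence $t^*$, can be for systems of order $n$, spectral radius at most $\rho$, and box constraints of asymmetry at most $\gamma$. An explicit upper bound is shown to equal the worst case up to a relative error $O((\log n/n)^{2/3})$, uniformly in $\rho$ and $\gamma$. For fixed $\rho$ and $\gamma$, the worst case is
$$n\frac{1+\rho}{1-\rho}+x_\gamma\frac{(\rho(1+\rho)n)^{1/3}}{1-\rho}+o(n^{1/3}),$$
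where $x_\gamma$ is the value of an extremal problem for the Airy transform and does not depend on $\rho$. This constant is negative for symmetric constraints and grows like $(\frac32\log\gamma)^{2/3}$. All of these results extend to constant inputs under a steady-state margin. The uniform estimate also extends to bounded disturbances that leave a margin in the constraints.

**Index Terms**—Maximal admissible set, admissibility index, finite determination, Blaschke products, Airy function.

## I. Introduction

Let a state $x(t)\in\mathbb R^n$ and an output $y(t)\in\mathbb R^q$ evolve according to
$$x(t+1)=Ax(t),\qquad y(t)=Cx(t),\tag{1}$$
and let the output be confined to the box
$$\mathbb Y=\{y:-y_j^l\le y_j\le y_j^u,\ j=1,\dots,q\},\tag{2}$$
whose limits $y_j^l,y_j^u$ are positive. The *asymmetry* of the box is the largest of the ratios $y_j^l/y_j^u$ and $y_j^u/y_j^l$. The *maximal admissible set* (MAS) consists of the initial states whose output never leaves $\mathbb Y$. For stable, observable systems, Gilbert and Tan [1] proved that it has the form
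$$O_\infty=\{x_0:CA^tx_0\in\mathbb Y,\ t=0,\dots,t^*\}.$$
The least such $t^*$ is the *admissibility index*. It governs the cost of building and storing the MAS in predictive controllers and reference governors.

The main theorem of Ossareh and Kolmanovsky [2, Thm. 1] states that $t^*\le m$ whenever the asymmetry is at most $\gamma$ and
$$A^{m+1}=\sum_{i=0}^m\alpha_iA^i,\qquad \sum_{\alpha_i>0}\alpha_i-\gamma\sum_{\alpha_i<0}\alpha_i\le1.\tag{3}$$
They find such an expansion by iterating the Cayley–Hamilton identity. Their theorem does not say how large $m$ must be, and they leave open the search for shorter expansions and the treatment of disturbances.

This paper finds the worst-case length of the shortest expansion. Let $T(n,\rho,\gamma)$ be the largest admissibility index among observable systems of order $n$, spectral radius at most $\rho\in(0,1)$, and asymmetry at most $\gamma$. Define
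$$\mu=\frac{1+\rho}{1-\rho},\qquad \varphi(z)=\frac{z-\rho}{1-\rho z},\qquad \tau(n,\ell)=\inf_{1<R<1/\rho}\frac{n\log\varphi(R)+\ell}{\log R}.\tag{4}$$
We first show that (3) can always be met with $m+1\le\tau(n,\log((2n-1)\gamma))$. The two main results then identify the worst case. The first is
$$T(n,\rho,\gamma)=\tau(n,\log\gamma)\Big(1+O\big((\log n/n)^{2/3}\big)\Big),$$
with an absolute constant. It covers exponentially large asymmetries, which arise from small steady-state margins. The second gives the exact term of order $n^{1/3}$ for fixed $\rho$ and $\gamma$. It implies that, for symmetric constraints and fixed $\rho$, every system of sufficiently large order has $t^*<n\mu$. A single Jordan block attains both asymptotic formulas.

Other a priori bounds on $t^*$ use a Lyapunov function or contraction constants in a chosen norm [2, Thm. 5], [3]. The continuous-time, symmetric counterpart of $t^*$ is the cut tail point of Kamalov and Protasov [4]. Peaks of recurrences with repeated roots are studied in [5]. The closest analytic result is that of Szehr, Reeb and Wolf [6, Thm. IV.3], who bound the powers of a power-bounded matrix through the Blaschke product of its spectrum. Our first upper bound follows their scheme and uses an inequality of Boyd and Doyle [7], whose argument is also applied to transient peaks in [8].

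For one repeated eigenvalue, our question is a discrete relative of the Mhaskar–Saff problem of locating the maximum of a weighted polynomial [9]. The Airy behavior of the coefficients of $\varphi^n$ near the index $n\mu$ is known [10], [11]. As far as we know, the matching lower bound for every asymmetry and the second-order law over all spectra are new.

Section II treats unforced systems and compares the results with [2]. Section III treats constant inputs and disturbances. Section IV lists open problems.

We use the following notation. For a sequence $y$, $\|y\|_\infty=\sup_{t\ge0}|y(t)|$. For a Laurent series $p=\sum p_jz^j$, we write $\|p\|_W=\sum|p_j|$ and $\langle p,y\rangle=\sum_{t\ge0}p_ty(t)$. The Fourier transform is $\hat v(\xi)=\int v(u)e^{-\mathrm iu\xi}du$. The $n\times n$ Jordan block with eigenvalue $\rho$ is $J_n$.

## II. Main Results: Unforced Systems

**Assumption 1.** The spectral radius of $A$ is at most $\rho\in(0,1)$, the pair $(A,C)$ is observable, and the box (2) has asymmetry at most $\gamma$.

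### A. The Shortest Expansion

Let $m^*(A,\gamma)$ be the least $m\ge0$ for which (3) has a solution. Let $\mathcal S(A)$ be the space of sequences $y(t)=\operatorname{tr}(MA^t)$, $M\in\mathbb R^{n\times n}$. In particular, $\mathcal S(J_n)$ consists of the sequences $P(t)\rho^t$ with $P$ a polynomial of degree less than $n$. Linear programming duality supplies a converse to [2, Thm. 1].

**Lemma 1.** *The following are equivalent.*

1. *There is an expansion (3).*
2. *Every $y\in\mathcal S(A)$ that lies in $[-\gamma,1]$ for $t\le m$ does so for all $t$.*
3. *Every $y\in\mathcal S(A)$ that lies in $[-\gamma,1]$ for $t\le m$ satisfies $y(m+1)\le1$.*

*Under Assumption 1, $t^*\le m^*(A,\gamma)$, with equality if $q=1$ and the asymmetry equals $\gamma$.*

*Proof.* Given (3), the recurrence $y(t+m+1)=\sum\alpha_iy(t+i)$ preserves $[-\gamma,1]$, as in [2]. Thus 1 implies 2, which implies 3.

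Statement 3 says that a feasible linear program in $M$ has value at most one. Its dual provides $p_i,p_i'\ge0$ with $A^{m+1}=\sum(p_i-p_i')A^i$ and $\sum(p_i+\gamma p_i')\le1$. This gives 1.

The bound on $t^*$ is [2, Thm. 1]. If $q=1$, observability makes every row vector of the form $Cp(A)$ for a polynomial $p$, so $\mathcal S(A)$ is exactly the space of outputs. After scaling and a change of sign, $\mathbb Y=[-\gamma,1]$, and equality follows. ∎

Replacing $A$ by the companion matrix of its characteristic polynomial can only enlarge $\mathcal S(A)$, and a companion matrix is observable from one output. Therefore
$$T(n,\rho,\gamma)=\max_A m^*(A,\gamma),$$
where $A$ ranges over real $n\times n$ matrices of spectral radius at most $\rho$.

We also note a consequence of Lemma 1. If $m^*=m^*(A,\gamma)\ge1$, there is $y\in\mathcal S(A)$ with
$$-\gamma\le y(t)\le1\ \text{ for all }t,\qquad y(m^*)=1.\tag{5}$$
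To obtain it, take a sequence violating statement 3 for $m=m^*-1$, divide it by $y(m^*)$, and apply statement 2 for $m=m^*$.

### B. An Explicit Upper Bound

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put
$$\mathcal B(z)=\prod_{i=1}^n\frac{z-\lambda_i}{1-\bar\lambda_iz}=\sum_{j\ge0}b_jz^j.$$
This Blaschke product has real coefficients, $\mathcal B(1)=1$, and $\mathcal B(1/z)=1/\mathcal B(z)$. Since $\mathcal B(A)=0$,
$$\langle p\mathcal B,y\rangle=0\tag{6}$$
for every $y\in\mathcal S(A)$ and every power series $p$ with $\|p\|_W<\infty$.

We use two classical facts.

- **(F1)** [12, Ch. 8]. For a polynomial $f$, the minimum of $\|f-\mathcal Bg\|_{H^\infty}$ over $g\in H^\infty$ equals the supremum of $\big|\frac1{2\pi}\oint_{|z|=1} f\phi\,\mathcal B^{-1}dz\big|$ over $\|\phi\|_{H^1}\le1$. The optimal $f-\mathcal Bg$ is a constant multiple of a Blaschke product of degree at most $n-1$.
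- **(F2)** [7]. The Taylor coefficients $f_j$ of a Blaschke product of degree $d$ satisfy $|f_0|\le1$ and $\sum_{j\ge1}|f_j|\le2d$. Indeed, the Hankel matrix $(f_{i+j+1})$ has trace norm at most $d$, which bounds the absolute sums of its diagonal and superdiagonal.

**Theorem 1.** *Suppose Assumption 1 holds. Let $L=\log((2n-1)\gamma)$ and $N=\lfloor\tau(n,L)\rfloor$. Then $A^N=\sum_{i<N}\alpha_iA^i$ for some real $\alpha_i$ with $\sum|\alpha_i|\le1/\gamma$. Consequently,*
$$t^*+1\le\tau(n,L)\le\mu\Big(n+(3L/4)^{2/3}n^{1/3}+L/2\Big).\tag{7}$$

*Proof.* Let $1<R<1/\rho$. On $|z|=1/R$, each factor of $\mathcal B$ has modulus at least $1/\varphi(R)$. Apply (F1) to $f=z^t$ and move the contour to this circle. The minimum in (F1) is then at most $R^{-t-1}\varphi(R)^n$. By (F2) and (6),
$$|y(t)|\le(2n-1)R^{-t-1}\varphi(R)^n\|y\|_\infty,\qquad y\in\mathcal S(A).$$
Because $N+1>\tau(n,L)$, one choice of $R$ makes the factor on the right less than $1/\gamma$ for all $t\ge N$. Hence $\|y\|_\infty$ is attained before time $N$, and
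$$|y(N)|\le\gamma^{-1}\max_{t<N}|y(t)|.$$
The Hahn–Banach theorem gives the coefficients $\alpha_i$, and they satisfy (3) with $m=N-1$.

For the closed form, substitute $R=(1+v)/(1-v)$ in (4):
$$\tau(n,\ell)=\inf_{0<v<1/\mu}\frac{n\operatorname{artanh}(\mu v)+\ell/2}{\operatorname{artanh}v}.\tag{8}$$
In particular, $\tau(n,0)=n\mu$. For $\ell>0$, put $\mu v=u/\sqrt{1+u^2}$. Then $\operatorname{artanh}(\mu v)\le\mu v(1+u^2/3)$, $\operatorname{artanh}v\ge v$, and $1/(\mu v)\le1+1/u$. Thus
$$\tau(n,\ell)\le\mu\Big(n+\frac{nu^2}3+\frac\ell{2u}+\frac\ell2\Big).$$
Take $u^3=3\ell/(4n)$. ∎

The function $\tau(n,\cdot)$ is an infimum of increasing affine functions, so it is nondecreasing and concave. For $\ell,\ell'\ge0$, it follows that
$$0\le\tau(n,\ell+\ell')-\tau(n,\ell)\le\tau(n,\ell')-n\mu\le\mu\big(n^{1/3}\ell'^{2/3}+\ell'\big).\tag{9}$$

**Remark 1.** Evaluating (7) needs no iteration or optimization. If the eigenvalues are known, the same proof allows $n\log\varphi(R)$ in (4) to be replaced by $\sum_i\log\frac{R-|\lambda_i|}{1-R|\lambda_i|}$.

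### C. Sharpness for Every Spectral Radius and Asymmetry

**Theorem 2.** *There is an absolute constant $K$ such that, for all $n\ge2$, $0<\rho<1$ and $\gamma\ge1$,*
$$\left|\frac{T(n,\rho,\gamma)}{\tau(n,\log\gamma)}-1\right|\le K\Big(\frac{\log n}{n}\Big)^{2/3}.$$
*The same holds with $m^*(J_n,\gamma)$ in place of $T(n,\rho,\gamma)$.*

The proof needs two lemmas. The first gives a lower bound that does not use the asymmetry.

**Lemma 2.** $m^*(J_n,\gamma)+1\ge\mu(n-2n^{1/3})$.

*Proof.* Let $N=m^*(J_n,\gamma)+1$ and $p(z)=z^N-\sum\alpha_iz^i$, with $\alpha_i$ from (3). Since $\sum|\alpha_i|\le1$, we have $\operatorname{Re}(p(z)/z^N)>0$ for $|z|>1$. The zeros $z_j$ of $p$ therefore lie in the closed unit disk, and at least $n$ of them equal $\rho$.

On $z=Re^{\mathrm i\theta}$, $R>1$, the argument of $p/z^N$ stays in $(-\pi/2,\pi/2)$. Its derivative in $\theta$ is
$$\frac12\sum_j\operatorname{Re}\frac{z+z_j}{z-z_j}-\frac N2\ \ge\ \frac n2\operatorname{Re}\frac{z+\rho}{z-\rho}-\frac N2.$$
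Integrating over $|\theta|\le2\arctan v$ and letting $R\downarrow1$ gives
$$2n\arctan(\mu v)-2N\arctan v\le\pi.$$
Take $\mu v=n^{-1/3}$, and use $x-x^3/3\le\arctan x\le x$ for $x\ge0$ and $1/3+\pi/2<2$. ∎

To exploit asymmetry, we need a sequence of constant sign whose tail is as large as possible. The positivity argument below uses MacMahon's master theorem in the manner of [13].

**Lemma 3.** *For $k\ge1$, let $a_k(j)$ be the coefficient of $z^j$ in $\varphi^k$. Put*
$$w_k(t)=\sum_{j>t}a_k(j),\qquad E_k(j)=\min_{1\le R<1/\rho}R^{-j}\varphi(R)^k.$$
*Then $w_k\in\mathcal S(J_k)$ and $0\le w_k\le2k$. Moreover, $a_k(j)\ge E_k(j)/(3j)$ for every integer $j\ge k\mu$.*

*Proof.* The generating function of $w_k$ is $(1-\varphi^k)/(1-z)$. It is strictly proper with denominator $(1-\rho z)^k$, so $w_k\in\mathcal S(J_k)$. The upper bound follows from (F2).

Summing a geometric series gives
$$\sum_{k\ge1}\sum_{t\ge0}w_k(t)u^{k-1}z^t=\frac{1+\rho}{1-\rho(z+u^2)-(1-\rho)(u+uz)+u^2z}.$$
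The denominator is $\det(I-XU^{\mathsf T}ZU)$, where $X=\operatorname{diag}(1,u)$, $Z=\operatorname{diag}(z,u)$, and $U$ is a plane rotation with $U_{11}^2=\rho$. Now use
$$\det(I-M)^{-1}=\sum_{r\ge0}\operatorname{tr}\operatorname{Sym}^rM.$$
In the orthonormal monomial basis, $\operatorname{Sym}^rX$ and $\operatorname{Sym}^rZ$ are diagonal with monomial entries, and $\operatorname{Sym}^r(U^{\mathsf T})$ is the transpose of the real matrix $\operatorname{Sym}^rU$. Each trace is thus a sum of monomials multiplied by squares of real numbers. Hence $w_k\ge0$.

Fix an integer $j\ge k\mu$ and suppress it from the notation. For $1\le i\le k$, let $\beta_i\ge1$ solve
$$\rho(\beta_i+\beta_i^{-1})+1+\rho^2=(1-\rho^2)j/i.$$
These numbers exist because $j\ge i\mu$, and they decrease with $i$. The identity
$$(1-\rho^2)z\varphi'=\rho+(1+\rho^2)\varphi+\rho\varphi^2$$
has two consequences.

First, multiplying it by $i\varphi^{i-1}$ and comparing coefficients gives $a_{i+1}+a_{i-1}=(\beta_i+\beta_i^{-1})a_i$. Since $a_0=0$ and $a_1=(1-\rho^2)\rho^{j-1}>0$, induction gives $a_{i+1}\ge\beta_ia_i$.

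Second, the minimizer $R$ in $E_i$ satisfies $\varphi(R)=\beta_i$. Using this $R$ in $E_{i+1}$ gives $E_{i+1}\le\beta_iE_i$.

Therefore $a_k/E_k\ge a_1/E_1$. Finally, $R=(1-1/j)/\rho$ lies in $[1,1/\rho)$ and gives $E_1\le3j(1-\rho^2)\rho^{j-1}=3ja_1$. ∎

*Proof of Theorem 2.* The upper estimate follows from Theorem 1, (9), and $\tau(n,\log\gamma)\ge n\mu$.

For the lower estimate, put
$$m=m^*(J_n,\gamma),\quad k=n-1,\quad t_0=\max\{m,\lceil k\mu\rceil\},\quad H=\lceil t_0/n\rceil,\quad t_1=t_0+2H.$$
The sequence $y(t)=(t-t_0)w_k(t)$ belongs to $\mathcal S(J_n)$ and lies in $[-2kt_0,0]$ for $t\le t_0$. Lemma 1, applied to $\gamma y/(2kt_0)$, shows that $y(t)\le2kt_0/\gamma$ for all $t$.

On the other hand, $E_k(j)/j$ decreases in $j$, so Lemma 3 gives
$$y(t_0+H)\ge H\sum_{j=t_0+H+1}^{t_1}a_k(j)\ge\frac{H^2E_k(t_1)}{3t_1}.$$
Hence $E_k(t_1)\le6(n-1)n(n+2)/\gamma\le7n^3/\gamma$.

Let $\ell=\max\{0,\log(\gamma/(7n^3))\}$. If $\ell>0$, the last inequality implies $t_1\ge\tau(k,\ell)$. If $\ell=0$, the same conclusion follows from $t_1\ge k\mu$. By (4) and (9),
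$$t_1\ge\Big(1-\frac1n\Big)\tau(n,\ell)\ge\Big(1-\frac1n\Big)\Big(\tau(n,\log\gamma)-O\big(\mu n^{1/3}(\log n)^{2/3}\big)\Big).$$
Finally, $t_1\le(1+2/n)t_0+2$, and Lemma 2 gives $t_0\le m+1+2\mu n^{1/3}$. Combine these estimates and divide by $\tau(n,\log\gamma)\ge n\mu$. ∎

### D. The Second-Order Term

In this subsection $\rho$ and $\gamma$ are fixed. The letters $c,K$ denote positive constants that may depend on them and on any fixed test function. Put
$$\kappa=\frac{\rho(1+\rho)}{(1-\rho)^3},\qquad h=(\kappa n)^{1/3}.$$
The *Airy transform* is
$$\mathcal Av(x)=\int\operatorname{Ai}(x+u)v(u)\,du=\frac1{2\pi}\int e^{-\mathrm ix\xi-\mathrm i\xi^3/3}\hat v(\xi)\,d\xi.\tag{10}$$
It is an involution of the Schwartz space with a symmetric kernel, so it extends to tempered distributions.

Call a continuous real function $Y$ *admissible* if $-\gamma\le Y\le1$ on $\mathbb R$ and $\mathcal AY$ is supported in $[0,\infty)$. Define
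$$x_\gamma=\sup\{x:Y(x)=1\text{ for some admissible }Y\}.\tag{11}$$
The function $\operatorname{Ai}=\mathcal A\delta_0$ attains its largest modulus, with positive sign, at $-1.018\ldots$ [14]. Hence $x_\gamma>-1.02$.

**Theorem 3.** *Fix $0<\rho<1$ and $\gamma\ge1$. The supremum in (11) is finite and attained, and as $n\to\infty$,*
$$T(n,\rho,\gamma)=n\mu+x_\gamma(\kappa n)^{1/3}+o(n^{1/3}).$$
*The same expansion holds for $m^*(J_n,\gamma)$.*

The idea is that a sequence can peak near $n\mu$ only if almost all eigenvalues cluster at $\rho$ or at $-\rho$. In that case the sequence varies on the time scale $h$, up to an alternating sign, and has an admissible limit.

Suppose for now that $\operatorname{tr}A\ge0$, and let $s=n\rho-\operatorname{tr}A\ge0$. The phase derivative of $\mathcal B(e^{\mathrm i\theta})$ is
$$G(\theta)=\sum_i\operatorname{Re}\frac{1+\lambda_ie^{-\mathrm i\theta}}{1-\lambda_ie^{-\mathrm i\theta}}=n+2\sum_{k\ge1}\operatorname{tr}(A^k)\cos k\theta.$$
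The last series is even and analytic in the strip $|\operatorname{Im}\theta|\le\frac12\log(1/\rho)$. Each of its derivatives is $O(n)$ there. In that strip,
$$|G(\theta)-G(0)|\le Kn|\theta|^2.\tag{12}$$

For $|\lambda|\le\rho$ and $d=\rho-\lambda$, we have $|d|^2\le2\rho\operatorname{Re}d$ and
$$\mu-\operatorname{Re}\frac{1+\lambda}{1-\lambda}=\frac{2\big((1-\rho)\operatorname{Re}d+|d|^2\big)}{(1-\rho)|1-\lambda|^2}.$$
This quantity lies between $c\operatorname{Re}d$ and $K\operatorname{Re}d$. Summing over $\lambda=\lambda_ie^{-\mathrm i\theta}$ shows that $n\mu-G(\theta)$ is comparable to $n\rho-\cos\theta\operatorname{tr}A$. The latter is at least $s$ and at least $n\rho\min\{1,1-\cos\theta\}$. Thus, for real $|\theta|\le\pi$,
$$n\mu-G(\theta)\ge c(s+n\theta^2),\qquad 0\le n\mu-G(0)\le Ks.\tag{13}$$

The next lemma is the main estimate. Unlike the bound in the proof of Theorem 1, its prefactor does not grow with $n$.

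**Lemma 4.** *For all sufficiently large $n$, every $A$ as above, every $y\in\mathcal S(A)$, and every $t\ge0$,*
$$|y(t)|+h|y(t+1)-y(t)|\le K\exp\Big(\frac{n\mu-cs-t}{h}\Big)\|y\|_\infty.$$

*Proof.* Let $f(z)$ be either $1$ or $h(z-1)$. For $|w|>\rho$, define
$$F(w)=\Big\langle f(z)(wz)^t\frac{\mathcal B(z)}{\mathcal B(wz)},y\Big\rangle=\sum_{k\ge0}b_kw^{t-k}\langle z^{t-k}f\mathcal B,y\rangle.$$
The pairings in the sum are bounded in $k$, and those with $k\le t$ vanish by (6). Thus $F$ is analytic in $|w|>\rho$, including at infinity. Its value $F(1)=\langle z^tf,y\rangle$ is the quantity to be estimated.

Let $a=1/h$ and $w=e^{-a+\mathrm i\omega}$, with $|\omega|\le\pi$. Put $Q=1+h|\omega|$ and
$$g(\theta)=\mathcal B(e^{\mathrm i\theta})/\mathcal B(we^{\mathrm i\theta}).$$
Write $\theta=\phi-\omega$ with $|\phi|\le\pi$. Since $G'$ is real on the real axis and $na^3=1/\kappa$, (13) gives
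$$\log|g|=\operatorname{Re}\int_0^aG(\phi+\mathrm i\eta)\,d\eta\le aG(\phi)+K\le a(n\mu-cs)-ch^2\phi^2+K.$$
By (12),
$$|g'/g|=|G(\phi-\omega)-G(\phi+\mathrm ia)|\le Kh(h|\phi|+Q)^2.$$
As a function of $\theta$, $f$ satisfies $|f|\le h|\phi|+Q$ and $|f'|\le h$. With $M=e^{a(n\mu-cs)}$, we obtain
$$|fg|+h^{-1}|(fg)'|\le KM(h|\phi|+Q)^3e^{-ch^2\phi^2}.$$
Parseval's identity and the Cauchy–Schwarz inequality with weights $h+k^2/h$ now give
$$\|fg\|_W\le K\big(h^{1/2}\|fg\|_{L^2}+h^{-1/2}\|(fg)'\|_{L^2}\big)\le KMQ^3.$$
Consequently,
$$|F(e^{-a+\mathrm i\omega})|\le KMe^{-at}(1+h|\omega|)^3\|y\|_\infty.$$

The function $\log|F|$ is subharmonic outside the circle $|w|=e^{-a}$, including at infinity. So $\log|F(1)|$ is at most its Poisson average over that circle. The Poisson density is at most $Kh/(1+h^2\omega^2)$, and the integral of $\log(1+h|\omega|)$ against this density is bounded independently of $h$. Hence $|F(1)|\le KMe^{-at}\|y\|_\infty$. ∎

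The next lemma connects the discrete problem with (10). We set $b_j=0$ for $j<0$.

**Lemma 5.** *Consider matrices as above with $n\to\infty$ and $s/n\to0$. For every $\psi\in C_c^\infty(\mathbb R)$,*
$$\sum_{j\in\mathbb Z}\psi(j/h)\,b_{t+j}=\Psi_n\Big(\frac{t-G(0)}h\Big),$$
*where $\Psi_n\to\mathcal A\psi$ uniformly on $\mathbb R$ and $|\Psi_n(x)|\le K/(1+x^2)$.*

*Proof.* Fourier inversion gives the identity with
$$\Psi_n(x)=\frac1{2\pi}\int e^{-\mathrm ix\xi}\hat\psi(\xi)\Gamma_n(\xi)\,d\xi,\qquad \Gamma_n(\xi)=\mathcal B(e^{\mathrm i\xi/h})e^{-\mathrm iG(0)\xi/h}.$$
Since $\sum_i|\lambda_i-\rho|^2\le2\rho s=o(n)$, we have
$$G''(0)/n\to-2\sum_{k\ge1}k^2\rho^k=-2\kappa.$$
Taylor expansion of the phase gives $\Gamma_n(\xi)\to e^{-\mathrm i\xi^3/3}$. As $|\Gamma_n|=1$, dominated convergence proves the uniform limit. For all real $\xi$, we also have $|\Gamma_n'|\le K\xi^2$ and $|\Gamma_n''|\le K(|\xi|+\xi^4)$. Two integrations by parts give the decay bound. ∎

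**Lemma 6.** *Let $Y$ be admissible with $Y(x)=1$, and let $\eta>0$. There is a real $v\in C_c^\infty(0,\infty)$ such that $-\gamma-\eta\le\mathcal Av\le1+\eta$ on $\mathbb R$ and $\mathcal Av(x)\ge1-\eta$.*

*Proof.* Choose a probability density $\psi\in C_c^\infty(0,\infty)$ so concentrated near zero that
$$Y_1(\cdot)=\int Y(\cdot+r)\psi(r)\,dr$$
satisfies $Y_1(x)>1-\eta/2$. Then $-\gamma\le Y_1\le1$ and $Y_1=\mathcal Av_1$, where $v_1=(\mathcal AY)*\psi$ is smooth and supported in $(0,\infty)$.

For real $\omega$, define a Schwartz function $\psi_\omega$ by $\hat\psi_\omega(\xi)=e^{\mathrm i(\xi^3-(\xi+\omega)^3)/3}\hat\psi(\xi)$. By (10),
$$\mathcal A(e^{\mathrm i\omega u}v_1)(x')=e^{-\mathrm i\omega x'}\int Y(x'+r)\psi_\omega(r)\,dr.$$
The map $\omega\mapsto\psi_\omega$ is continuous in $L^1$, and
$$\|\psi_\omega\|_{L^1}\le K\big(\|\hat\psi_\omega\|_{L^2}+\|\hat\psi_\omega'\|_{L^2}\big)\le K(1+\omega^2).$$
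Take an even $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi(0)=1$, and set $v(u)=\chi(\delta u)v_1(u)$. Fourier inversion for $\chi$ gives, for every $x'$,
$$|\mathcal Av(x')-\chi(\delta x')Y_1(x')|\le\frac\gamma{2\pi}\int|\hat\chi(\omega)|\,\|\psi_{\delta\omega}-\psi\|_{L^1}\,d\omega.$$
The right side tends to zero with $\delta$, so a small $\delta$ suffices. ∎

*Proof of Theorem 3. Lower bound.* Let $Y$ be admissible with $Y(x)=1$. Fix $\delta>0$, and choose $\eta>0$ so that
$$(1-2\eta)(1+\delta^3\kappa/\mu)>1+2\eta.$$
Take $v$ from Lemma 6. Put $k=\lceil\delta h\rceil$, $n'=n-k$, and $h'=(\kappa n')^{1/3}$. Define
$$y(t)=\sum_{j\ge1}v(j/h')\,a_{n'}(t+j).$$
For $j\ge1$, partial fractions show that $a_{n'}(j)$ is $\rho^j$ times a polynomial of degree less than $n'$. Hence $y\in\mathcal S(J_{n'})$.

Apply Lemma 5 to $J_{n'}$, for which $s=0$ and $G(0)=n'\mu$. For large $n$, the sequence $y/(1+2\eta)$ lies in $[-\gamma,1]$, and $y(t_1)\ge1-2\eta$ at $t_1=\lfloor n'\mu+xh'\rfloor$.

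Let $t_0=t_1-k$. With $\mathrm T_k$ the Chebyshev polynomial of degree $k$, set
$$P(t)=\tfrac12\big(1+\mathrm T_k(2t/t_0-1)\big).$$
Then $0\le P\le1$ on $[0,t_0]$. The inequality $\mathrm T_k(1+r)\ge1+k^2r$ for $r\ge0$ gives
$$P(t_1)\ge1+k^3/t_0=1+\delta^3\kappa/\mu+o(1).$$
Thus $Py/(1+2\eta)\in\mathcal S(J_n)$ lies in $[-\gamma,1]$ up to time $t_0$ and exceeds one at $t_1$. By Lemma 1,
$$m^*(J_n,\gamma)>t_0=n\mu+\big(x-(\mu+1)\delta+o(1)\big)h.$$
Letting $\delta\to0$ and varying $Y$ gives
$$\liminf_{n\to\infty}\frac{m^*(J_n,\gamma)-n\mu}h\ge x_\gamma.\tag{14}$$

*Upper bound.* Write $T=T(n,\rho,\gamma)$. Choose $A_n$ attaining $T$, and $y_n$ as in (5). Pass to a subsequence that realizes the upper limit of $(T-n\mu)/h$ and on which either $\operatorname{tr}A_n\ge0$ always or $\operatorname{tr}A_n<0$ always. In the second case, replace $A_n$ by $-A_n$ and $y_n(t)$ by $(-1)^{T-t}y_n(t)$. In both cases, $y_n(T)=1$ and $\|y_n\|_\infty\le\gamma$.

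Lemma 4 at $t=T$ gives $T-n\mu+cs\le Kh$, while (14) gives $T-n\mu\ge-Kh$. Hence $s=O(h)$ and $T=n\mu+O(h)$. By (13), also $G(0)=n\mu+O(h)$.

Let $Y_n$ interpolate linearly the values $y_n(t)$ at the points $(t-G(0))/h$. By Lemma 4, these functions are uniformly Lipschitz on each compact interval. Along a further subsequence, $Y_n\to Y$ locally uniformly on $\mathbb R$, and $(T-G(0))/h\to x$. Then $Y(x)=1$.

In the first case, $-\gamma\le Y\le1$ directly. In the second case, any two consecutive values of $y_n$ include one that is at most $1$ and one that is at least $-1$. Hence $|Y|\le1$, which implies the same bounds.

Now let $\psi\in C_c^\infty(-\infty,0)$. The sum $\sum_j\psi(j/h)z^{-j}$ is a polynomial, so (6) and Lemma 5 give
$$\frac1h\sum_{t\ge0}\Psi_n\Big(\frac{t-G(0)}h\Big)y_n(t)=0.$$
The decay bound in Lemma 5 permits passage to the limit in this Riemann sum. We obtain $\int Y\,\mathcal A\psi=0$, so $Y$ is admissible. Since $G(0)\le n\mu$,
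$$\limsup_{n\to\infty}\frac{T-n\mu}h\le x\le x_\gamma.$$
Together with (14), this proves both expansions and shows that $x=x_\gamma$. ∎

It remains to locate the constant. The upper estimate below is a limiting form of the argument in [9].

**Theorem 4.** *We have $-1.02<x_1<0$, and $x_1\le x_\gamma\le(\frac32\log\gamma)^{2/3}$ for all $\gamma\ge1$. As $\gamma\to\infty$, $x_\gamma\sim(\frac32\log\gamma)^{2/3}$.*

*Proof.* The lower bound on $x_1$ was noted after (11), and monotonicity in $\gamma$ follows from the definition.

Let $Y$ be admissible with $Y(x_\gamma)=1$. A tempered distribution supported in $[0,\infty)$ is a derivative $g^{(k)}$ of a continuous function $g$ of polynomial growth that vanishes on $(-\infty,0]$. Applying this to $\mathcal AY$ extends $Y$ to the entire function
$$Y(z)=(-1)^k\int_0^\infty\operatorname{Ai}^{(k)}(z+u)g(u)\,du.$$
The standard Airy asymptotics [14, §9.7] give
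$$|\operatorname{Ai}^{(k)}(z)|\le K(1+|z|)^k e^{-\frac23\operatorname{Re}z^{3/2}},\qquad|\arg z|\le\pi.$$
The derivative of $\frac23\operatorname{Re}(z+u)^{3/2}$ in $u$ is nonnegative, and it is at least one for $u\ge|z|+1$. Therefore the entire function
$$f(\zeta)=Y(\zeta^2)e^{2\zeta^3/3}$$
grows at most polynomially in $\operatorname{Re}\zeta\ge0$. On the imaginary axis, $|f|\le\gamma$. By the Phragmén–Lindelöf principle, $|f|\le\gamma$ throughout the half-plane. If $x_\gamma\ge0$, the choice $\zeta=\sqrt{x_\gamma}$ gives the upper bound on $x_\gamma$.

Suppose $\gamma=1$ and $x_1=0$. Then $f(0)=1$ and $f'(0)=0$. The function $f$ is not constant, since $e^{-2\zeta^3/3}$ is not even. So $f=1+d\zeta^r+\cdots$ with $d\ne0$ and $r\ge2$. Such a function exceeds one in modulus somewhere in the closed right half-plane, a contradiction. Hence $x_1<0$.

For large $\gamma$, use $W(x)=\int_x^\infty\operatorname{Ai}$, which is the Airy transform of the indicator of $[0,\infty)$. Since $W'''=xW'$,
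$$WW''-\tfrac12W'^2-\tfrac12xW^2=\tfrac12\int_x^\infty W^2>0.$$
Thus $W$ has no zero. Also $W(-\infty)=1$, and $W(x)\sim(2\sqrt\pi)^{-1}x^{-3/4}e^{-\frac23x^{3/2}}$ as $x\to+\infty$. It follows that $W$ is positive and bounded, and that
$$\Lambda:=\sup_{x\le p}\frac{W(x)}{W(x+1)}\sim e^{\sqrt p}\qquad(p\to\infty).$$
The function $Z(x)=W(x)-\Lambda W(x+1)$ is nonpositive for $x\le p$, is at least $-K\Lambda$, and tends to zero at $+\infty$. Its Airy transform is supported in $[0,\infty)$. At $p'=(\sqrt p+1)^2$, we have $Z(p')\ge W(p')/2$ for large $p$.

Hence $Z/\max Z$ equals one at a point beyond $p$, and it is admissible once $\gamma\ge2K\Lambda/W(p')$. The logarithm of this threshold is $(\frac23+o(1))p^{3/2}$, which proves the asymptotic formula. ∎

**Remark 2.** For symmetric constraints and fixed $\rho$, Theorems 3 and 4 give $t^*<n\mu$ for every system of sufficiently large order. This statement fails for large fixed $\gamma$, because then $x_\gamma>0$. The proof does not give an explicit threshold for $n$.

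### E. Comparison with the Earlier Bounds

Let $m_1$ be the Cayley–Hamilton bound of [2, Alg. 1]. That algorithm stops at the first $t\ge n$ for which the coefficients of the remainder of $z^t$, modulo the characteristic polynomial, satisfy the inequality in (3). It then returns $t-1$.

**Theorem 5.** *If $A=J_n$, $n\ge2$ and $\mu>e^2$, then for every $\gamma\ge1$,*
$$m_1+1>(n-1)\Big(1+\frac{\mu-1}2\log\mu\Big).$$

*Proof.* Put $x=t/(n-1)>1$. The leading coefficient of the remainder is
$$\binom t{n-1}\rho^{t-n+1}\ge(x\rho^{x-1})^{n-1},$$
and the algorithm cannot stop while it exceeds one. We have $\log(1/\rho)\le2/(\mu-1)$. The concave function $\log x-2(x-1)/(\mu-1)$ vanishes at $x=1$. It is positive at $x=1+\frac{\mu-1}2\log\mu$, because this value exceeds $\mu$. So it is positive on the whole interval between these points. ∎

For fixed $n\ge2$ and $\gamma$, the ratio of $m_1$ to the bound (7) on these systems is thus at least of order $\log\frac1{1-\rho}$ as $\rho\to1$. For example, take $J_{20}$ with $\rho=0.999$ and one symmetrically constrained, observable output. Lemma 2 and (7) give $29{,}000<t^*<55{,}000$, whereas $m_1>144{,}000$.

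**Remark 3.** For one output, the Lyapunov bound $m_2$ of [2, Thm. 5], with the decay rate specified in that theorem, is never smaller than $m_1$. It certifies that the constraints at times $0,\dots,n-1$ imply the constraint at time $m_2+1\ge n$. The first $n$ outputs range over all of $\mathbb Y^n$, so this implication is exactly the Cayley–Hamilton stopping test. Theorem 5 therefore applies to $m_2$ as well.

**Remark 4.** The bound (7) is sharp in the worst case, but $m_1$ can be smaller for a particular system. The minimum of the two is always valid.

## III. Main Results: Systems with Inputs

### A. Constant Inputs

Let
$$x(t+1)=Ax(t)+Bu,\qquad y(t)=Cx(t)+Du,$$
with $u$ constant, and put $H_0=C(I-A)^{-1}B+D$. As in [1], [2], impose the steady-state margin $H_0u\in(1-\epsilon)\mathbb Y$, where $0<\epsilon<1$. Here $t^*$ is the least time for which this margin and the constraints up to $t^*$ imply all later constraints.

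**Theorem 6.** *Suppose Assumption 1 holds, and put $\gamma_\epsilon=(\gamma+1-\epsilon)/\epsilon$. Then $t^*\le m^*(A,\gamma_\epsilon)$. Equality holds if $q=1$, $H_0\ne0$, and the asymmetry equals $\gamma$. The worst-case index is therefore exactly $T(n,\rho,\gamma_\epsilon)$, to which Theorems 1–4 apply.*

*Proof.* For fixed $u$, the state $x-(I-A)^{-1}Bu$ obeys (1) with constraint box $\mathbb Y-H_0u$. Writing $r=(H_0u)_j$, we have
$$\frac{y_j^l+r}{y_j^u-r}\le\frac{y_j^l+(1-\epsilon)y_j^u}{\epsilon y_j^u}\le\gamma_\epsilon.$$
The reciprocal ratio is bounded in the same way, so Lemma 1 gives the inequality. Under the additional hypotheses, an extreme admissible value of $H_0u$ makes the asymmetry equal to $\gamma_\epsilon$. The equality case of Lemma 1 then applies. ∎

**Remark 5.** With asymmetry $\gamma_\epsilon$, the inequality in (3) reads
$$\epsilon\sum_{\alpha_i>0}\alpha_i-(\gamma+1-\epsilon)\sum_{\alpha_i<0}\alpha_i\le\epsilon.$$
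The condition in [2, Thm. 7] has the larger coefficient $1+\gamma(1-\epsilon)$ in front of the first sum.

### B. Bounded Disturbances

Let
$$x(t+1)=Ax(t)+Ew(t),\qquad y(t)=Cx(t)+Fw(t),$$
where $w(t)$ ranges over a compact set containing zero. Let $\mathcal R_t$ be the set of possible outputs at time $t$ from $x(0)=0$, and put $\mathbb Y_t=\{y:y+\mathcal R_t\subset\mathbb Y\}$. The robust MAS [15] is given by $CA^tx_0\in\mathbb Y_t$ for all $t$. Its index $t^*$ is defined as before.

**Theorem 7.** *Suppose Assumption 1 holds and $\mathcal R_t\subset(1-\epsilon)\mathbb Y$ for all $t$, where $0<\epsilon<1$. Then*
$$t^*+1\le\tau\big(n,\log((2n-1)\gamma/\epsilon)\big).$$
*For $n\ge2$, the worst-case index in this class is $\tau(n,\log(\gamma/\epsilon))\big(1+O((\log n/n)^{2/3})\big)$, uniformly in $\rho$, $\gamma$ and $\epsilon$.*

*Proof.* The hypotheses give $\epsilon\mathbb Y\subset\mathbb Y_t\subset\mathbb Y$. Theorem 1, with $\gamma/\epsilon$ in place of $\gamma$, gives an expansion of $A^N$ with $\sum|\alpha_i|\le\epsilon/\gamma$. If $N$ consecutive values of $CA^tx_0$ lie in $\mathbb Y$, the next one therefore lies in $\epsilon\mathbb Y$. Induction proves the bound.

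For the lower estimate, take $A=J_n$, one observable output, $E=0$, $F=1$, $\mathbb Y=[-\gamma,1]$, and $w(t)\in[0,1-\epsilon]$. Then $\mathbb Y_t=[-\gamma,\epsilon]$, so $t^*=m^*(J_n,\gamma/\epsilon)$. Theorem 2 and (9) complete the proof. ∎

## IV. Conclusions and Future Work

The expansion criterion of [2] is exact for one output, and its worst-case value has been determined asymptotically. The first-order formula is uniform in the spectral radius and the asymmetry. With those parameters fixed, the second-order term is given by an Airy extremal problem that does not depend on the spectral radius. Constant inputs reduce exactly to a larger asymmetry, and disturbances with a margin obey a first-order formula of the same form.

Three questions remain open. The constant $x_\gamma$ has been characterized and bounded, but not evaluated. We have not proved that $t^*<n\mu$ holds for symmetric constraints at every order. Finally, the Jordan block is extremal up to $o(n^{1/3})$ for fixed $\rho$ and $\gamma$, but we do not know whether it is exactly extremal for symmetric constraints.
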